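# An elementary proof of asymptotic optimality for robust Mallows-type model averaging

Claude

*Autonomous unpublished manuscript*

SUMMARY: Wang, You, Zhu and Zou (2024) showed that their robust Mallows-type criterion selects weights whose final prediction error is asymptotically the smallest possible. Results of this kind are usually proved by first showing that each candidate estimator approaches a pseudo-true parameter. For convex losses with bounded score, such as the absolute, check and Huber losses, we give a short proof that needs no analysis of the candidate estimators. It rests on one integral identity and a count of sign vectors. We assume independent errors with a common continuous distribution and finite expected loss, and that the total observation weight and the denominators of the penalty diverge fast enough. The covariates, the regression function and the number of models are otherwise unrestricted. A truncation extends the proof to unbounded scores, under a modified condition on the penalty together with either a doubling condition on the loss or classical regularity conditions.

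KEY WORDS: Asymptotic optimality; Final prediction error; GM-estimator; Mallows-type criterion; Model averaging.

## 1 Introduction

Model averaging replaces the choice of one model by a weighted combination of several. The usual justification of a weighting rule is asymptotic optimality: the selected weights should predict as well, to first order, as the best infeasible weights. Hansen (2007) obtained such a result for the Mallows criterion under squared loss.

Squared loss is vulnerable to outliers. Building on the selection criterion of Burman and Nolan (1995) and on Wang and Zou (2019), Wang et al. (2024) proposed averaging generalized M (GM) estimators by a robust Mallows-type criterion. They derived the criterion from an asymptotic representation of the candidate estimators, obtained by adapting Pollard (1991) to misspecified models. Their main result, Theorem 3, states that the selected weights are asymptotically optimal for the final prediction error.

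Related results for cross-validation are due to Lu and Su (2015), Yu et al. (2024), Gu et al. (2025) and You et al. (2025). The standard argument in this literature has four parts. One proves or assumes that each candidate estimator converges to a pseudo-true value. One substitutes that value in the criterion, and then again in the prediction error. Finally, one proves a uniform law of large numbers over the weights, by covering or stochastic equicontinuity. In fixed dimension the convexity lemma of Pollard (1991) can shorten this argument, but it applies only after the estimators have been confined to a compact set.

The purpose of this article is to show that, for a loss with bounded score (derivative), a single elementary estimate replaces all four parts. The gap between the fitted loss and the prediction error is an integral of centered error indicators, weighted by a monotone function of the fitted biases. Whatever the fitted coefficients are, these weights are a scaled average of sign vectors from one fixed list. With $k$ covariates the list has at most $(2n)^{k+2}$ members, so Hoeffding's lemma controls all linear fits at once.

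The ingredients are classical. Counting sign vectors goes back to Schläfli and to Cover (1965), and its use in uniform laws to Vapnik and Chervonenkis (1971). Writing a monotone function as an average of threshold functions is the device behind VC-major classes (van der Vaart and Wellner, 1996, Section 2.6). Our contribution is to combine them into a direct proof of the optimality theorem. We use no lemma of Wang et al. (2024) and no theorem of empirical process theory.

One qualification is needed. The conditions of the original theorem, Assumptions S6–S14, and its proof are in Supplementary Materials to which we did not have access. We therefore prove the same conclusion, for the same estimator and criterion, under conditions stated in full below, and do not claim an item-by-item comparison. For bounded scores, these conditions ask only for a convex loss with a unique minimum at zero, continuous errors, a finite prediction error, and weights and denominators that do not degenerate. Unbounded scores need the additional conditions of Section 3.3.

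Section 2 recalls the estimator and the criterion. Section 3 gives the results and examples, and Section 4 concludes. All proofs of theorems are in the Appendix.

## 2 Model framework and weight selection criterion

Let
$$y_i=\mu_i+\varepsilon_i,\qquad \mu_i=\mu(\boldsymbol x_i),\qquad i=1,\dots,n.$$
The errors are independent with distribution function $F$, and are independent of the design $\boldsymbol X=(\boldsymbol x_1,\dots,\boldsymbol x_n)^T$, which may be fixed or random. We write $\varepsilon,\tilde\varepsilon$ for two further independent draws from $F$.

Model $m\in\{1,\dots,M\}$ uses a subvector $\boldsymbol x_{i(m)}$ of length $k_m$. The vector $\boldsymbol x_{i(M)}$, of length $k=k_M$, contains the covariates of every model. The GM weights $h_{im}=h(\boldsymbol x_{i(m)})$ are bounded and nonnegative, and we scale them to lie in $[0,1]$. They may depend on all of $\boldsymbol X$. Put
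$$h_i=h_{iM},\qquad H=\sum_{i=1}^n h_i .$$

Let $\rho$ be a convex loss, and let its score $\rho_1$ be any nondecreasing version of its derivative. The GM-estimator $\widehat\Theta_{(m)}$ minimizes
$$Q_m(\Theta)=\sum_{i=1}^n h_{im}\,\rho(y_i-\boldsymbol x_{i(m)}^T\Theta).$$
For $\boldsymbol w$ in the unit simplex $\mathcal W\subset\mathbb R^M$, define
$$\widehat\mu_i(\boldsymbol w)=\sum_{m=1}^M w_m\boldsymbol x_{i(m)}^T\widehat\Theta_{(m)},\qquad \widehat\varepsilon_i(\boldsymbol w)=y_i-\widehat\mu_i(\boldsymbol w),\qquad \widehat\varepsilon_{i(m)}=y_i-\boldsymbol x_{i(m)}^T\widehat\Theta_{(m)}.$$

The feasible criterion of Wang et al. (2024, equations (13) and (15)) is
$$C_n(\boldsymbol w)=\sum_{i=1}^n h_i\,\rho\{\widehat\varepsilon_i(\boldsymbol w)\}+P_n(\boldsymbol w),\qquad P_n(\boldsymbol w)=\sum_{m=1}^M w_mk_m\frac{\widehat a_m(\boldsymbol w)}{\widehat r_m},\tag{1}$$
where
$$\widehat a_m(\boldsymbol w)=\sum_{i=1}^n h_ih_{im}\,p_{im}\,g_i(\boldsymbol w),\qquad \widehat r_m=\sum_{i=1}^n h_{im}\widehat R_2(\widehat\varepsilon_{i(m)}).$$
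Here $p_{im}$ and $g_i(\boldsymbol w)$ are $\rho_1(\widehat\varepsilon_{i(m)})$ and $\rho_1\{\widehat\varepsilon_i(\boldsymbol w)\}$, each centered at its average over $i$. The function $\widehat R_2$ is a user-chosen estimator of the second derivative of
$$R(t)=\mathrm E\rho(\varepsilon+t).$$
Write $\widehat r=\min_m|\widehat r_m|$. Let $\widetilde{\boldsymbol w}$ minimize $C_n$ over $\mathcal W$, either exactly or up to an error $o_p(H)$.

Let $\tilde y_i=\mu_i+\tilde\varepsilon_i$ be new responses with fresh errors, and let $\mathcal D_n$ denote the observed data. In terms of the fitted biases $\widehat b_i(\boldsymbol w)=\mu_i-\widehat\mu_i(\boldsymbol w)$, the final prediction error is
$$\mathrm{FPE}_n(\boldsymbol w)=\sum_{i=1}^n\mathrm E\left[h_i\,\rho\{\tilde y_i-\widehat\mu_i(\boldsymbol w)\}\mid\mathcal D_n\right]=\sum_{i=1}^n h_iR\{\widehat b_i(\boldsymbol w)\}.\tag{2}$$

## 3 Asymptotic optimality of the model averaging estimator

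Limits are taken as $n\to\infty$ with $\rho$ and $F$ fixed. Unless stated otherwise, $k$ and $M$ may depend on $n$. In the assumptions, a ratio with zero denominator is read as $+\infty$.

### 3.1 Losses with bounded score

ASSUMPTION 1: The loss $\rho$ is nonnegative and convex with a unique minimum at $0$, $F$ is continuous, and $R(t)<\infty$ for every $t$.

ASSUMPTION 2: $k\log n/H=o_p(1)$.

ASSUMPTION 3: $k/\widehat r=o_p(1)$.

Both $H$ and $\widehat r_m$ are sums of $n$ terms and are ordinarily of order $n$. For fixed $k$ and $M$, the setting of Wang et al. (2024), Assumptions 2 and 3 say only that $H/\log n$ and each $|\widehat r_m|$ diverge in probability. Some condition on $\widehat r_m$ is unavoidable, since (1) leaves $\widehat R_2$ unspecified.

THEOREM 1: *Suppose that $\rho_1$ is bounded and Assumptions 1–3 hold. Then*
$$\frac{\mathrm{FPE}_n(\widetilde{\boldsymbol w})}{\inf_{\boldsymbol w\in\mathcal W}\mathrm{FPE}_n(\boldsymbol w)}=1+o_p(1).\tag{3}$$

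*Proof.* See Appendix A.

Statement (3) is the conclusion of Theorem 3 of Wang et al. (2024), obtained here for fixed and random designs together. The proof uses no moments of the covariates, eigenvalue bounds, error density or bound on the model biases. It does not even use the fact that $\widehat\Theta_{(m)}$ minimizes $Q_m$.

### 3.2 Examples

<u>Leverage weights</u>: Wang et al. (2024) take $h_i=1$ unless the leverage of observation $i$ exceeds $1.5k/n$. The leverages sum to at most $k$, so at most $2n/3$ of them exceed this level. Thus $H\ge n/3$ for every design, and Assumption 2 holds whenever $k=o(n/\log n)$.

The two methods implemented in that paper use simplified versions of $\widehat a_m/\widehat r_m$. Theorem 1 covers both, because its proof uses only the bound $|\widehat a_m|\le4K^2H$, where $K=\sup|\rho_1|$.

<u>Absolute loss</u>: The method MA$_A$ has $\widehat a_m=\sum_ih_i^2\le H$ and $\widehat r_m=2H\widehat f(0)$, where $\widehat f$ is a density estimator. Assumption 3 follows from Assumption 2 if $1/\widehat f(0)=O_p(1)$. Consistency of $\widehat f(0)$ is unnecessary.

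<u>Huber's function</u>: With threshold $c$, we have $K=2c$. The method MA$_H$ has
$$\widehat a_m=4\sum_{i=1}^nh_i^2\min(\widehat\varepsilon_{i(M)}^{\,2},c^2)\le K^2H,\qquad \widehat r_m=2\sum_{i=1}^nh_iI(|\widehat\varepsilon_{i(M)}|\le c).$$
Assumption 3 asks that the total weight of the residuals in $[-c,c]$ grow faster than $k$.

### 3.3 Losses with unbounded score

An unbounded score gives a single response unbounded influence, but criterion (1) still makes sense. To treat this case we use either one of the following assumptions.

ASSUMPTION 4: With $\varphi=1+\rho$, there is a constant $C$ such that $\varphi(t)\le C\varphi(a)$ whenever $|t|\le2|a|$.

This doubling condition holds if $\varphi(t)$ lies between two positive multiples of $(1+|t|)^q$ for some $q\ge1$. It covers the squared, expectile and $L_q$ losses, and does not involve the design. The alternative allows the loss to grow at any rate.

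ASSUMPTION 5: The numbers $k$ and $M$ are fixed, $R$ has a continuous second derivative $R_2$, and $\mathrm E\rho_1^2(\varepsilon+t)<\infty$ for every $t$. For each $m$, with probability tending to one, $\mathrm E\{Q_m(\Theta)\mid\boldsymbol X\}$ has a minimizer $\Theta^*_{(m)}$ and
$$A_m=\sum_{i=1}^nh_{im}R_2(b^*_{im})\,\boldsymbol x_{i(m)}\boldsymbol x_{i(m)}^T,\qquad b^*_{im}=\mu_i-\boldsymbol x_{i(m)}^T\Theta^*_{(m)},$$
is positive definite. With $\boldsymbol z_{im}=A_m^{-1/2}\boldsymbol x_{i(m)}$,
$$\max_i|b^*_{im}|=O_p(1),\qquad \max_i\|\boldsymbol z_{im}\|=o_p(1),\qquad \sum_{i=1}^nh_{im}\|\boldsymbol z_{im}\|^2=O_p(1).$$

The condition on the penalty must now reflect the size of the fitted scores. Let $S_n=\sum_i\max_m\rho_1^2(\widehat\varepsilon_{i(m)})$.

THEOREM 2: *Suppose that Assumptions 1 and 2 hold, that $kS_n/(H\widehat r)=o_p(1)$, and that Assumption 4 or Assumption 5 holds. Then (3) holds.*

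*Proof.* See Appendix B.

REMARK 1: If $k$ and $M$ are fixed and $H$ and $\widehat r$ are of order $n$, the condition on the penalty is $S_n=o_p(n^2)$. This is automatic under Assumption 5. Under Assumption 4 it holds if the $h_{im}$ are bounded away from zero and $\min_\Theta Q_m(\Theta)=O_p(n)$ for each $m$. Both claims are checked in Appendix B.

## 4 Concluding remarks

Under the conditions of Theorem 1, optimality has a simple explanation. The prediction error is at least a constant multiple of $H$. The penalty is $o_p(H)$, and so is the largest gap between fitted and expected loss over all linear fits.

This explanation also shows the limits of (3): it holds for any penalty that is uniformly $o_p(H)$. The case for the particular penalty in (1) rests on the finer expansions of Wang et al. (2024). We have not reproved those expansions or their rate for the estimated weights. Nor do we address optimality for the excess prediction error, the stronger property studied for cross-validation by Yu et al. (2024) and Gu et al. (2025).

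## Appendix A: Proof of Theorem 1

We use two textbook facts.

* A nonempty polyhedron in a $d$-dimensional space that contains no line has a vertex. A vertex is the unique solution of $d$ of the defining constraints taken as equalities (Bertsimas and Tsitsiklis, 1997, Chapter 2).
* A centered random variable $Y$ with values in an interval of length $l$ satisfies $\mathrm Ee^{\lambda Y}\le e^{\lambda^2l^2/8}$ for $\lambda>0$ (Hoeffding, 1963).

Let $U\subset\mathbb R^n$ be spanned by $\boldsymbol 1=(1,\dots,1)^T$, $(\mu_1,\dots,\mu_n)^T$ and the $k$ covariate columns of model $M$. This space depends only on $\boldsymbol X$, has dimension $d\le k+2$, and contains every bias vector $\widehat{\boldsymbol b}(\boldsymbol w)$. Define
$$\mathcal S=\{\boldsymbol\sigma\in\{-1,1\}^n:\ \text{some }\boldsymbol v\in U\text{ has }\sigma_iv_i>0\text{ for all }i\}.$$

LEMMA 1: *We have $|\mathcal S|\le(2n)^{k+2}$. If $g:\mathbb R\to[-K,K]$ is nondecreasing, $\boldsymbol b\in U$ and $\boldsymbol a\in\mathbb R^n$, then*
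$$\Big|\sum_ig(b_i)a_i\Big|\le K\max_{\boldsymbol\sigma\in\mathcal S}\sum_i\sigma_ia_i .$$

*Proof.* For $\boldsymbol\sigma\in\mathcal S$, the polyhedron $\{\boldsymbol v\in U:\sigma_iv_i\ge1\text{ for all }i\}$ is nonempty and lies in an orthant, so it has a vertex. The vertex determines $\boldsymbol\sigma$, and is itself determined by $d$ equations of the form $v_i=\pm1$. There are at most $(2n)^d$ such systems.

Next, put $\sigma_i(t)=1$ if $g(b_i)>t$, and $\sigma_i(t)=-1$ otherwise. By monotonicity, every $b_i$ with sign $1$ exceeds every $b_j$ with sign $-1$. Hence $\boldsymbol\sigma(t)$ is the sign vector of $\boldsymbol b-c\boldsymbol 1$ for some $c$, and $\pm\boldsymbol\sigma(t)\in\mathcal S$. The inequality now follows from $g(b_i)=\frac12\int_{-K}^K\sigma_i(t)\,dt$. ∎

For a function $\ell$ and a vector $\boldsymbol b$, write
$$D(\ell,\boldsymbol b)=\sum_ih_i\Big\{\ell(\varepsilon_i+b_i)-\int\ell(e+b_i)\,dF(e)\Big\}.$$

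LEMMA 2: *Let $\ell$ be convex with right derivative $\ell_1$ satisfying $|\ell_1|\le K$. If $\mathrm E|\varepsilon|<\infty$ and Assumption 2 holds, then $\sup_{\boldsymbol b\in U}|D(\ell,\boldsymbol b)|=o_p(H)$.*

*Proof.* Condition on $\boldsymbol X$, with $H>0$. Let $\xi_i(s)=F(s)-I(\varepsilon_i\le s)$. Integrate the identity
$$\ell(\varepsilon_i+b_i)-\ell(e+b_i)=\int\ell_1(s+b_i)\{I(e\le s)-I(\varepsilon_i\le s)\}\,ds$$
against $dF(e)$. Fubini's theorem applies because $\mathrm E|\varepsilon|<\infty$. By Lemma 1 with $g=\ell_1(s+\cdot)$, for all $\boldsymbol b\in U$,
$$|D(\ell,\boldsymbol b)|=\Big|\int\sum_i\ell_1(s+b_i)h_i\xi_i(s)\,ds\Big|\le K\int Z(s)\,ds,\qquad Z(s)=\max_{\boldsymbol\sigma\in\mathcal S}\sum_i\sigma_ih_i\xi_i(s).$$

We bound $\mathrm E\{Z(s)\mid\boldsymbol X\}$ in two ways. First, it is at most $\sum_ih_i\mathrm E|\xi_i(s)|=2HF(s)\{1-F(s)\}$. Second, the variables $\sigma_ih_i\xi_i(s)$ are independent and centered, with ranges of length $h_i\le1$. Jensen's inequality and Hoeffding's lemma give, for $\lambda>0$,
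$$e^{\lambda\mathrm E\{Z(s)\mid\boldsymbol X\}}\le\sum_{\boldsymbol\sigma\in\mathcal S}\mathrm E\big\{e^{\lambda\sum_i\sigma_ih_i\xi_i(s)}\mid\boldsymbol X\big\}\le(2n)^{k+2}e^{\lambda^2H/8}.$$
Let $\kappa_n=\{(k+2)\log(2n)/(2H)\}^{1/2}$. Taking $\lambda=4\kappa_n$ yields $\mathrm E\{Z(s)\mid\boldsymbol X\}\le H\kappa_n$. Therefore
$$\mathrm E\Big\{H^{-1}\sup_{\boldsymbol b\in U}|D(\ell,\boldsymbol b)|\ \Big|\ \boldsymbol X\Big\}\le K\int\min\big[\kappa_n,\,2F(s)\{1-F(s)\}\big]\,ds.$$
Since $\int2F(1-F)=\mathrm E|\varepsilon-\tilde\varepsilon|<\infty$ and $\kappa_n=o_p(1)$, the right side is $o_p(1)$ by dominated convergence. The conditional Markov inequality completes the proof. ∎

*Proof of Theorem 1.* A convex function with a unique minimum grows at least linearly in both directions, so $R(0)<\infty$ implies $\mathrm E|\varepsilon|<\infty$. As $F$ is uniformly continuous, there is $a>0$ with $\mathrm P(|\varepsilon+t|\le a)\le1/2$ for all $t$. Thus $R(t)\ge c_0:=\min\{\rho(a),\rho(-a)\}/2>0$ for all $t$, and
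$$\inf_{\boldsymbol w}\mathrm{FPE}_n(\boldsymbol w)\ge c_0H.\tag{4}$$

By (1) and (2),
$$C_n(\boldsymbol w)-\mathrm{FPE}_n(\boldsymbol w)=D\{\rho,\widehat{\boldsymbol b}(\boldsymbol w)\}+P_n(\boldsymbol w).\tag{5}$$
The first term is $o_p(H)$ uniformly in $\boldsymbol w$, by Lemma 2. With $K=\sup|\rho_1|$, we have $|p_{im}|,|g_i(\boldsymbol w)|\le2K$. Hence $|\widehat a_m(\boldsymbol w)|\le4K^2H$ and $|P_n(\boldsymbol w)|\le4K^2Hk/\widehat r=o_p(H)$. In view of (4),
$$\Delta_n:=\sup_{\boldsymbol w}\big|C_n(\boldsymbol w)/\mathrm{FPE}_n(\boldsymbol w)-1\big|=o_p(1).\tag{6}$$
Finally, the definition of $\widetilde{\boldsymbol w}$ gives
$$(1-\Delta_n)\,\mathrm{FPE}_n(\widetilde{\boldsymbol w})\le C_n(\widetilde{\boldsymbol w})\le(1+\Delta_n)\inf_{\boldsymbol w}\mathrm{FPE}_n(\boldsymbol w)+o_p(H).$$
Together with (4), this bounds the ratio in (3) by $1+o_p(1)$. The ratio is at least one, so (3) follows. ∎

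## Appendix B: Proof of Theorem 2

The next lemma is needed only under Assumption 5. It uses monotonicity of the score, a classical device in M-estimation (see Jurečková, 1977), at finitely many points.

LEMMA 3: *Under Assumptions 1 and 5, $\sup_{\boldsymbol w}\max_i|\widehat b_i(\boldsymbol w)|=O_p(1)$.*

*Proof.* Fix $m$, and write $\boldsymbol z_i=\boldsymbol z_{im}$ and $b_i^*=b^*_{im}$. The convex function $\boldsymbol v\mapsto Q_m(\Theta^*_{(m)}+A_m^{-1/2}\boldsymbol v)$ is minimized at $\widehat{\boldsymbol v}=A_m^{1/2}(\widehat\Theta_{(m)}-\Theta^*_{(m)})$ and has subgradient
$$G(\boldsymbol v)=-\sum_ih_{im}\boldsymbol z_i\,\rho_1(\varepsilon_i+b_i^*-\boldsymbol z_i^T\boldsymbol v).$$
Hence $G(\boldsymbol v)^T(\widehat{\boldsymbol v}-\boldsymbol v)\le0$ for every $\boldsymbol v$.

Dominated convergence gives $R'(t)=\mathrm E\rho_1(\varepsilon+t)$, so $\mathrm E\{G(\boldsymbol 0)\mid\boldsymbol X\}=\boldsymbol 0$ by the definition of $\Theta^*_{(m)}$. The matrix $\sum_ih_{im}R_2(b_i^*)\boldsymbol z_i\boldsymbol z_i^T$ is the identity, and $R_2$ is uniformly continuous on bounded sets. The mean value theorem and Assumption 5 therefore give $\mathrm E\{G(\boldsymbol v)\mid\boldsymbol X\}=\boldsymbol v+o_p(1)$ for each fixed $\boldsymbol v$.

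Let $B_n=1+\max_i|b_i^*|$. For fixed $\boldsymbol v$, we have $\max_i|\boldsymbol z_i^T\boldsymbol v|\le1$ with probability tending to one. On that event, by monotonicity of $\rho_1$, the conditional covariance matrix of $G(\boldsymbol v)$ has trace at most
$$\sum_ih_{im}\|\boldsymbol z_i\|^2\int\{\rho_1^2(e+B_n)+\rho_1^2(e-B_n)\}\,dF(e)=O_p(1).$$
This bound does not depend on $\boldsymbol v$. Given $\delta>0$, Chebyshev's inequality thus provides $\lambda>0$ such that, with probability at least $1-\delta$ for large $n$,
$$\|G(\boldsymbol v)-\boldsymbol v\|_1\le\lambda/2\quad\text{at the }2k_m\text{ points }\boldsymbol v=\pm\lambda\boldsymbol e_j,$$
where the $\boldsymbol e_j$ are the coordinate vectors. Choose such a point with $\boldsymbol v^T\widehat{\boldsymbol v}=\lambda\|\widehat{\boldsymbol v}\|_\infty$. Then
$$\lambda\|\widehat{\boldsymbol v}\|_\infty-\lambda^2\le\{\boldsymbol v-G(\boldsymbol v)\}^T(\widehat{\boldsymbol v}-\boldsymbol v)\le\tfrac\lambda2(\|\widehat{\boldsymbol v}\|_\infty+\lambda),$$
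so $\|\widehat{\boldsymbol v}\|_\infty\le3\lambda$. The fitted biases $b_i^*-\boldsymbol z_i^T\widehat{\boldsymbol v}$ of model $m$ are therefore $O_p(1)$ uniformly in $i$. Taking convex combinations over the $M$ models proves the lemma. ∎

*Proof of Theorem 2.* Relations (4) and (5), the finiteness of $\mathrm E|\varepsilon|$, and the passage from (6) to (3) did not use boundedness of $\rho_1$. It suffices to prove (6).

The residual $\widehat\varepsilon_i(\boldsymbol w)$ is a convex combination of the $\widehat\varepsilon_{i(m)}$, so $\rho_1^2\{\widehat\varepsilon_i(\boldsymbol w)\}\le\max_m\rho_1^2(\widehat\varepsilon_{i(m)})$. Centering does not increase a sum of squares. The Cauchy–Schwarz inequality then gives $|\widehat a_m(\boldsymbol w)|\le S_n$, and so $|P_n(\boldsymbol w)|\le kS_n/\widehat r=o_p(H)$.

For $T>0$, write $\rho=\ell_T+\tau_T$, where
$$\ell_T(t)=\rho(0)+\int_0^t\max[-T,\min\{\rho_1(s),T\}]\,ds.$$
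Both parts are convex, and Lemma 2 applies to $\ell_T$. The remainder satisfies $0\le\tau_T\le\rho$, has $|\tau_T'|\le|\rho_1|$ almost everywhere, and tends to zero pointwise as $T\to\infty$. It remains to show that, for each $\delta>0$,
$$\lim_{T\to\infty}\limsup_{n\to\infty}\mathrm P\left[\sup_{\boldsymbol w}\frac{|D\{\tau_T,\widehat{\boldsymbol b}(\boldsymbol w)\}|}{\mathrm{FPE}_n(\boldsymbol w)}>\delta\right]=0.\tag{7}$$

*Under Assumption 4.* We use a splitting of the kind found in Brezis and Lieb (1983). Fix $\eta\in(0,1/2)$, and put $L=1+1/\eta$ and $\psi_T(x)=\tau_T(Lx)+\tau_T(-Lx)$. For all real $a$ and $x$,
$$|\tau_T(a+x)-\tau_T(a)|\le2C\eta\,\varphi(a)+\psi_T(x).\tag{8}$$
Indeed, if $|x|\ge\eta|a|$, both arguments lie in $[-L|x|,L|x|]$, where $0\le\tau_T\le\psi_T(x)$ by convexity. If $|x|<\eta|a|$, we use $0\le\rho\le C\varphi(a)$ on $[-2|a|,2|a|]$. By convexity,
$$|\rho_1(t)|\le2C\varphi(a)/|a|\qquad(a\ne0,\ |t|\le3|a|/2),\tag{9}$$
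and integrating from $a$ to $a+x$ gives (8).

Apply (8) with $a=e+\widehat b_i(\boldsymbol w)$ and $x=\varepsilon_i-e$, and integrate against $dF(e)$. With (4), this gives
$$\sup_{\boldsymbol w}\frac{|D\{\tau_T,\widehat{\boldsymbol b}(\boldsymbol w)\}|}{\mathrm{FPE}_n(\boldsymbol w)}\le2C\eta\Big(1+\frac1{c_0}\Big)+\frac1{c_0H}\sum_ih_i\int\psi_T(\varepsilon_i-e)\,dF(e).$$
Choose $\eta$ so that the first term is below $\delta/2$. The second has conditional mean $\mathrm E\psi_T(\varepsilon-\tilde\varepsilon)/c_0$ given $\boldsymbol X$. Iterating Assumption 4 bounds $\psi_T(\varepsilon-\tilde\varepsilon)$ by a multiple of the integrable variable $\varphi(\varepsilon)+\varphi(\tilde\varepsilon)$, uniformly in $T$. The mean therefore tends to zero as $T\to\infty$, and Markov's inequality gives (7).

*Under Assumption 5.* Fix $B>0$ and put $\chi_T(e)=\tau_T(e+B)+\tau_T(e-B)$. On the event $\sup_{\boldsymbol w}\max_i|\widehat b_i(\boldsymbol w)|\le B$, convexity and (4) bound the supremum in (7) by
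$$\frac1{c_0H}\sum_ih_i\{\chi_T(\varepsilon_i)+\mathrm E\chi_T(\varepsilon)\}.$$
This has conditional mean $2\mathrm E\chi_T(\varepsilon)/c_0$, which tends to zero as $T\to\infty$ by dominated convergence, since $R(\pm B)<\infty$. Markov's inequality and Lemma 3 give (7) on letting $B\to\infty$. ∎

*Proof of Remark 1.* Under Assumption 5, on the event just used,
$$S_n\le\sum_i\{\rho_1^2(\varepsilon_i+B)+\rho_1^2(\varepsilon_i-B)\}.$$
Hence $S_n=O_p(n)$ by Lemma 3.

Under Assumption 4, (9) with $t=a$ shows that for each $\delta>0$ there is a constant $T_\delta$ with $|\rho_1|\le T_\delta+\delta\varphi$. The conditions of the remark give $\sum_{i,m}\varphi(\widehat\varepsilon_{i(m)})=O_p(n)$, and
$$S_n\le2nT_\delta^2+2\delta^2\Big\{\sum_{i,m}\varphi(\widehat\varepsilon_{i(m)})\Big\}^2.$$
As $\delta$ is arbitrary, $S_n=o_p(n^2)$. ∎

## References

Bertsimas, D. and Tsitsiklis, J. N. (1997). *Introduction to linear optimization*. Athena Scientific, Belmont.

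Brezis, H. and Lieb, E. (1983). A relation between pointwise convergence of functions and convergence of functionals. *Proceedings of the American Mathematical Society* **88,** 486–490.

Burman, P. and Nolan, D. (1995). A general Akaike-type criterion for model selection in robust regression. *Biometrika* **82,** 877–886.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* **14,** 326–334.

Gu, D., Liu, Q., and Zhang, X. (2025). Model averaging under flexible loss functions. arXiv:2501.09924.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* **75,** 1175–1189.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58,** 13–30.

Jurečková, J. (1977). Asymptotic relations of M-estimates and R-estimates in linear regression model. *Annals of Statistics* **5,** 464–472.

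Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. *Journal of Econometrics* **188,** 40–58.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7,** 186–199.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer, New York.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* **16,** 264–280.

Wang, M., You, K., Zhu, L., and Zou, G. (2024). Robust model averaging approach by Mallows-type criterion. *Biometrics* **80**(4).

Wang, M. and Zou, G. (2019). An outlier-robust model averaging approach by Mallows-type criterion. arXiv:1910.12210.

You, K., Wang, M., and Zou, G. (2025). Robust jackknife model averaging. *Statistica Sinica*, preprint SS-2025-0057, doi:10.5705/ss.202025.0057.

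Yu, D., Zhang, X., and Liang, H. (2024). Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.
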